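# Adaptive Submodularity along Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive submodularity explains why greedy policies do well when each observation has a fixed cost. When observations are collected by a moving agent, their cost is the length of a path, and it has been open whether adaptive submodularity still gives good guarantees. We show that it does not, and we determine what it does give. For maximizing utility under a length budget on $n$ items, the best ratio achievable by an efficient policy is $\Theta(\sqrt n)$. The same holds, up to a logarithmic factor, for reaching a quota $Q$ with minimum expected length. We then show that a stronger form of diminishing returns removes the obstacle. It holds for independent outcomes, influence maximization with full-adoption feedback, version space reduction, and equivalence class determination. Under this condition we obtain, in polynomial time, an $O(\varepsilon^{-1}\log^2 n)$ approximation that exceeds the budget by a factor of at most $1+\varepsilon$. We also obtain an $O(\log^2 n\,\log(2Q/\eta))$ approximation for the quota problem, where $\eta$ is the smallest possible shortfall. Neither ratio depends on the number of possible realizations. Our policy applies the threshold argument of Esfandiari, Karbasi and Mirrokni recursively, at every distance scale.

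## 1 Introduction

Many sequential decision problems involve travel. An underwater vehicle inspects a hull, a technician moves between sites to locate a fault, and a field worker visits households to start an information campaign. Each observation changes what is worth observing next. It also changes where the agent stands, and hence what the next observation costs.

Without travel, such problems are well understood through the adaptive submodularity of Golovin and Krause [11]. Without uncertainty, they are well understood through group Steiner trees and submodular orienteering [4, 6, 10]. Lim, Hsu and Lee [18] noted that the first theory handles sets but not paths, and they introduced different conditions for paths. In this paper we determine how much of the first theory survives the addition of travel. We first fix the model and then state the results.

### 1.1 Notations

Let $E$ be a set of $n\ge2$ items and $\Omega$ a finite set of outcomes. A realization $\Phi:E\to\Omega$ is drawn from a prior $p$, which need not be a product distribution. A *state* $\psi$ is a partial realization of positive probability, and $p(\cdot\mid\psi)$ is the posterior. We write $\psi\preccurlyeq\psi'$ if $\psi'$ extends $\psi$. The utility of a state is $f(\psi)\ge0$, with $f(\emptyset)=0$.

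A *policy* $\pi$ is a possibly randomized decision tree that selects distinct items one at a time and sees their outcomes. Its random sequence of items is $\sigma(\pi)$. A policy can be started at any state $\psi$, and it may select items already observed in $\psi$, at no gain. We write $\Delta(\pi\mid\psi)$ for the expected increase in $f$ when $\pi$ is started at $\psi$, and $\Delta(e\mid\psi)$ when $\pi$ just selects $e$. Let $f_{avg}(\pi)=\Delta(\pi\mid\emptyset)$.

We always assume that $f$ is *adaptive monotone*, meaning $\Delta(e\mid\psi)\ge0$. It is *adaptive submodular* if $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ whenever $\psi\preccurlyeq\psi'$.

We use two standard facts. First, suppose a run selects $e_1,e_2,\dots$ and passes through states $\psi=\Psi_0,\Psi_1,\dots$. Define its *score* as $\sum_i\Delta(e_i\mid\Psi_{i-1})$. Given the first $i$ steps of the run, $\Phi$ has law $p(\cdot\mid\Psi_i)$. Hence

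$$\Delta(\pi\mid\psi)=\mathbb E[\text{score of }\pi].\tag{1}$$

Second, if $\Psi$ is the final state of $\pi$ started at $\psi$, then every policy $\rho$ satisfies

$$\Delta(\rho\mid\psi)\le\Delta(\pi\mid\psi)+\mathbb E\,\Delta(\rho\mid\Psi).\tag{2}$$

The right side is the gain of running $\pi$ and then $\rho$ afresh. The opposite order selects the same set, and by adaptive monotonicity it gains at least $\Delta(\rho\mid\psi)$.

### 1.2 Problem Formulation

The items and a root $r$ lie in a metric space with distance $d$. Several items may share a location. The *length* of a sequence $e_1,\dots,e_k$ is $d(r,e_1)+\sum_{i<k}d(e_i,e_{i+1})$.

In *adaptive orienteering* we are given a budget $B$. We maximize $f_{avg}(\pi)$ over policies whose length never exceeds $B$.

In *adaptive minimum length coverage* we minimize the expected length of a policy that always reaches utility $Q$. For this problem we make three customary assumptions: $f(\psi)\le f(\psi')$ for $\psi\preccurlyeq\psi'$, every full realization has utility $Q$, and $f(\psi)>Q-\eta$ implies $f(\psi)=Q$ for some given $\eta\in(0,Q]$.

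An algorithm receives the metric explicitly and accesses the rest through an oracle. For any state $\psi$, the oracle returns $f(\psi)$, the values $\Delta(e\mid\psi)$, or a sample from $p(\cdot\mid\psi)$. Thus the prior may have exponentially many realizations.

Our polylogarithmic guarantees use a stronger form of diminishing returns. A *tariff* $y$ gives each sequence of distinct items a price in $[0,\infty]$. The empty sequence is free, and extending a sequence never lowers its price. The best *profit* available at $\psi$ is

$$\Pi(y\mid\psi)=\max_\rho\Big(\Delta(\rho\mid\psi)-\mathbb E\big[y(\sigma(\rho))\mid\psi\big]\Big)\ \ge\ 0.$$

**Definition 1 (Profit Submodularity).** The function $f$ is *profit submodular* if $\Pi(y\mid\psi')\le\Pi(y\mid\psi)$ for every tariff $y$ and all $\psi\preccurlyeq\psi'$.

Adaptive submodularity is the same requirement restricted to tariffs that offer one item for free and forbid everything else. The main examples of adaptive submodularity satisfy the stronger requirement.

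**Lemma 2.** *The following objectives are profit submodular:*

1. *a monotone submodular function on $E\times\Omega$ under a product prior;*
2. *the number of influenced nodes in the independent cascade model with full-adoption feedback [11];*
3. *version space reduction [11] and the equivalence class objective of [13], under any prior.*

The proof is in Appendix A.

### 1.3 Our Contributions

We study the following question.

> Does adaptive submodularity yield good policies when observations are paid for by travel?

Our results are as follows.

- For adaptive submodular functions, there is an $O(\sqrt n)$ approximation for orienteering and an $O(\sqrt n\log(2Q/\eta))$ approximation for coverage (Theorems 8 and 9).
- The factor $\sqrt n$ is necessary. For both problems, beating it takes $2^{\Omega(\sqrt n)}$ oracle calls, even on a star metric (Theorem 10). For orienteering, the same barrier holds on succinctly described instances unless $\mathsf{NP}=\mathsf{RP}$ (Corollary 11).
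- For profit submodular functions, there is a polynomial time $O(\varepsilon^{-1}\log^2n)$ approximation for orienteering with length at most $(1+\varepsilon)B$ (Theorem 5). Corollary 7 gives versions that respect the budget exactly.
- For the same functions, there is an $O(\log^2n\,\log(2Q/\eta))$ approximation for coverage (Theorem 9). This equals the classical ratio for group Steiner tree [8, 10], which up to a factor of two is a special case with no uncertainty.

## 2 Related Work

For adaptive submodular functions, the greedy policy achieves $1-1/e$ under a cardinality constraint [11] and $1/(k+1)$ under $k$ matroid constraints [12]. Esfandiari, Karbasi and Mirrokni [7] proved a logarithmic guarantee for greedy coverage. Their key lemma stops the greedy policy at a *threshold* $\tau$ on the marginal gain, instead of after a given number of steps. Every later selection is then worth at most $\tau$, so the stopped policy $\pi^\tau$ satisfies

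$$f_{avg}(\pi^*)\le f_{avg}(\pi^\tau)+\tau\,\mathbb E|\sigma(\pi^*)|$$

for every policy $\pi^*$. We build on this inequality. It turns a threshold into a price, and it charges the competitor only its expected bill. The second feature allows us to nest the argument, because the time a competitor spends inside a region is random. Like the hard instance in [7], ours uses groups of interchangeable items and observations that determine all marginal gains.

In the deterministic setting, recursive greedy algorithms give polylogarithmic ratios for group Steiner tree [5], polymatroid Steiner tree [4], and, in quasi-polynomial time, submodular orienteering [6]. Our recursion over distance scales follows this tradition. A polylogarithmic loss is unavoidable already for group Steiner tree, under a standard complexity assumption [16].

Earlier guarantees for adaptive paths need other assumptions or depend on the size of the prior. With independent outcomes, the adaptivity gap of submodular maximization is constant under any prefix-closed constraint [3, 15]. Singh, Krause and Kaiser [21] analyze replanning in terms of the adaptivity gap of the instance. For an explicit list of $s$ scenarios, polylogarithmic coverage ratios are known that grow with $\log s$ [14, 19]. Lim, Hsu and Lee [18] assume bounds that tie the utility to the likelihood of the observations. To our knowledge, the approximability of either path problem under adaptive submodularity alone was not known.

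Definition 1 is a priced variant of two earlier notions: the policy-adaptive submodularity of Fujii and Kashima [9] and the policywise submodularity of Tang and Yuan [22]. These were introduced to study streaming and sampling, respectively. Our lower bound borrows the idea of a treasure hunt with a secret-shared map from [11], where it is used for objectives that are *not* adaptive submodular.

## 3 Thresholds Versus Optimum

In this section $f$ is profit submodular. Fix scales $D_\ell=2^\ell D_0>0$ and nested partitions $\mathcal P_0,\dots,\mathcal P_h$ of $E$, where $\mathcal P_0$ consists of single items. A part of $\mathcal P_\ell$ is a *cluster of level $\ell$*. Its *children* are the clusters of level $\ell-1$ that it contains. Let $n_u$ be the number of items in cluster $u$.

Fix a threshold $\tau>0$. The following policy enters a cluster of level $\ell$ only when simulation shows a fair chance of scoring more than $\tau D_\ell$ there. A call to Explore$(u)$ with $u$ of level $\ell$ *succeeds* if its score, including that of its subcalls, exceeds $\tau D_\ell$.

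> **Algorithm 1: Recursive Threshold Policy**
>
> **Explore$(u)$**
> 1. If $u$ has level $0$, select its item and return.
> 2. For each child $w$ of $u$ in turn: while Test$(w)$ accepts, call Explore$(w)$.
> 3. Return when step 2 ends, or as soon as it has completed 40 calls in total.
>
> **Test$(w)$**, where $u$ is the parent of $w$
> 1. Simulate Explore$(w)$ from the current state $M_w=\lceil32\ln(640\,n_u/n_w)\rceil$ times, independently, each time on a fresh posterior sample.
> 2. Accept if at least a quarter of the simulations succeed.

Tests select no real items. Let $q(u,\psi)$ be the probability that Explore$(u)$ succeeds when started at $\psi$, over both the outcomes and its internal tests.

A test of $w$ at $\psi$ is *wrong* if it accepts although $q(w,\psi)<1/8$, or rejects although $q(w,\psi)>3/8$. By Hoeffding's inequality, this has probability at most $e^{-M_w/32}\le n_w/(640\,n_u)$. One call to Explore$(u)$ tests each child at most 40 times. Therefore, from any starting state,

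$$\mathbb E[\text{number of wrong tests of children of }u\text{ in one call}]\le1/16.\tag{3}$$

A *level-$j$ visit* of a sequence $\sigma$ is a maximal block of consecutive items in one cluster of level $j$. Let $v_j(\sigma)$ count these visits, and define

$$c_\ell(\sigma)=\sum_{j<\ell}D_j\,v_j(\sigma).$$

The next lemma is the core of the analysis.

**Lemma 3.** *Suppose $q(u,\emptyset)\le3/8$ for every cluster $u$ of level $h$. Then every policy $\pi^*$ satisfies*

$$f_{avg}(\pi^*)\le2\tau\,\mathbb E\,c_{h+1}(\sigma(\pi^*)).$$

We need one definition and one auxiliary lemma first. For a cluster $u$ of level $\ell$, consider the tariff that charges $2\tau c_\ell(\sigma)$ if $\sigma$ stays inside $u$, and $\infty$ otherwise. Let $\Pi_u(\psi)$ be its best profit. We call $u$ *exhausted* at $\psi$ if $\Pi_u(\psi)\le2\tau D_\ell$. By Definition 1, an exhausted cluster remains exhausted at all later states.

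**Lemma 4.** *Let $\mathcal U$ be a set of level-$\ell$ clusters, all exhausted at $\psi$. Every policy $\rho$ that stays inside their union satisfies*

$$\Delta(\rho\mid\psi)\le2\tau\,\mathbb E\big[c_{\ell+1}(\sigma(\rho))\mid\psi\big].$$

**Proof.** Fix the random bits of $\rho$ and split its sequence into level-$\ell$ visits $\sigma_1,\sigma_2,\dots$. Condition on the history just before the $i$-th visit begins. This history determines a state $\psi'\succcurlyeq\psi$ and the cluster $w\in\mathcal U$ about to be entered.

Following $\rho$ until it stops or is about to leave $w$ is a policy inside $w$. Its conditional expected gain is at most $\Pi_w(\psi')$ plus the conditional expectation of $2\tau c_\ell(\sigma_i)$. Moreover, $\Pi_w(\psi')\le2\tau D_\ell$. Take expectations and sum over $i$. Since the partitions are nested, $\sum_i\big(D_\ell+c_\ell(\sigma_i)\big)=c_{\ell+1}(\sigma(\rho))$. ∎

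**Proof of Lemma 3.** By Lemma 4, it suffices to show that, for every cluster $u$ and state $\psi$,

$$q(u,\psi)\le3/8\quad\Longrightarrow\quad u\text{ is exhausted at }\psi.\tag{4}$$

We use induction on the level $\ell$ of $u$. If $u=\{e\}$ has level $0$, the score is the constant $\Delta(e\mid\psi)$. The hypothesis then gives $\Pi_u(\psi)=\Delta(e\mid\psi)\le\tau D_0$.

Let $\ell\ge1$. Call a run of Explore$(u)$ from $\psi$ *clean* if it does not succeed, none of its tests of children is wrong, and it makes fewer than 40 calls to children.

A call that follows a correct acceptance succeeds with conditional probability at least $1/8$. Two successful calls to children give a score above $2\tau D_{\ell-1}=\tau D_\ell$. So the probability of making 40 calls with no wrong test, and still not succeeding, is at most

$$\Pr[\mathrm{Bin}(40,1/8)\le1]=(7/8)^{40}+5\,(7/8)^{39}<1/16.$$

Together with (3), this shows that the run is clean with probability at least $1-\frac38-\frac1{16}-\frac1{16}=\frac12$.

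Let $\pi$ follow Explore$(u)$ but halt just before any selection that would take its score above $\tau D_\ell$. By (1), $\Delta(\pi\mid\psi)\le\tau D_\ell$. Let $\Psi$ be the final state of $\pi$, and let $\rho$ attain $\Pi_u(\psi)$. Apply (2) and subtract the expected price of $\rho$ from both sides. This gives

$$\Pi_u(\psi)\le\tau D_\ell+\mathbb E\,\Pi_u(\Psi).\tag{5}$$

On a clean run, $\pi$ is not halted early, and every child is correctly rejected at some point. By induction, all children are then exhausted at $\Psi$. Lemma 4 gives $\Pi_u(\Psi)=0$. On every other run, $\Pi_u(\Psi)\le\Pi_u(\psi)$ by Definition 1. Thus (5) yields

$$\Pi_u(\psi)\le\tau D_\ell+\tfrac12\Pi_u(\psi),$$

which proves (4). ∎

The factor $2$ in this lemma does not compound across levels, because a clean run leaves no profit at all. Also, the tests estimate only a probability, to constant accuracy. This is what keeps the nested simulation polynomial.

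## 4 Adaptive Orienteering

**Theorem 5.** *Let $f$ be profit submodular and $\varepsilon\in(0,1]$. There is a randomized polynomial time policy $\pi$, of length always at most $(1+\varepsilon)B$, such that*

$$f_{avg}(\pi)=\Omega\big(\varepsilon/\log^2n\big)\cdot f_{avg}(\pi^*)$$

*for every policy $\pi^*$ of length at most $B$.*

Discard the items farther than $B$ from the root. If $B=0$, select all remaining items. Otherwise, let $\Delta_{\max}=\max_e\Delta(e\mid\emptyset)$, which we may assume is positive. Set $h=\lceil\log_2n\rceil$ and $D_h=\varepsilon B/600$.

We use the decomposition of Fakcharoenphol, Rao and Talwar [8]. It samples, in polynomial time, nested partitions $\mathcal P_1,\dots,\mathcal P_h$ whose level-$\ell$ clusters have diameter at most $D_\ell$. For all items $e,e'$, it satisfies

$$\sum_{\ell=1}^hD_\ell\,\Pr[\mathcal P_\ell\text{ separates }e\text{ and }e']=O(\log n)\cdot d(e,e').\tag{6}$$

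> **Algorithm 2: Threshold Policy for Adaptive Orienteering**
> 1. Sample the partitions.
> 2. For $i=h,h-1,\dots,0$, set $\tau=2^i\Delta_{\max}/D_h$ and test every level-$h$ cluster at the empty state, using $\lceil32\ln(2n(h+1))\rceil$ simulations per test. Stop at the first accepted cluster $u$, and keep the current $\tau$.
> 3. If no cluster is accepted, select an item of gain $\Delta_{\max}$ and stop.
> 4. Otherwise run Explore$(u)$. Keep a counter $C$, initially zero, and add $D_j$ whenever a real call of level $j<h$ starts. *Cut* the run instead of starting a call that would make $C>300D_h$.

### 4.1 Performance

**Lemma 6.** *The path in step 4 has length at most $(1+\varepsilon)B$. If $q(u,\emptyset)\ge1/8$, its expected gain is at least $\tau D_h/(16h)$.*

**Proof.** Let $e,e'$ be consecutive selections, and let the deepest call containing both have level $j+1$. Then $d(e,e')\le D_{j+1}=2D_j$, and $e'$ is the first selection of a level-$j$ call. Different pairs are charged to different calls. So the length is at most $B+2C\le(1+\varepsilon)B$.

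Let $X$ be the score of step 4. Let $N_j$ be the number of level-$j$ calls it starts, so $N_h=1$ and $C=\sum_{j<h}D_jN_j$. View step 4 as a prefix of the uncut run, and let $S_j$ count those of the $N_j$ calls that succeed in the uncut run. Calls of one level do not overlap, and at most one of them is unfinished at the cut. Hence

$$S_j\le\frac X{\tau D_j}+1.$$

For $j<h$, each level-$j$ call either follows a wrong test or succeeds with conditional probability at least $1/8$. By (3), the expected number of calls of the first kind is at most $\mathbb EN_{j+1}/16$. Therefore

$$\mathbb EN_j\le\frac{8\,\mathbb EX}{\tau D_j}+8+\frac{\mathbb EN_{j+1}}{16}.$$

Multiply by $D_j$ and sum over $j<h$ to get $\mathbb EC\le8h\,\mathbb EX/\tau+8D_h+(\mathbb EC+D_h)/32$. It follows that

$$\mathbb EC\le9h\,\mathbb EX/\tau+9D_h.$$

If $\mathbb EX>\tau D_h/h$, we are done by (1). Otherwise $\mathbb EC\le18D_h$. A cut run has $C>299D_h$, so a cut occurs with probability at most $18/299<1/16$. With probability at least $1/8-1/16$, the run is therefore uncut and successful. This gives $\mathbb EX\ge\tau D_h/16$. ∎

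**Proof of the guarantee in Theorem 5.** Assume $f_{avg}(\pi^*)>0$. Fix the partitions and put $\bar c=\mathbb E\,c_{h+1}(\sigma(\pi^*))$. Step 2 makes at most $n(h+1)$ tests of level-$h$ clusters. With probability at least $1/2$, none of these is wrong. Assume that this is so.

No cluster is accepted at $i=h$, because no score exceeds $n\Delta_{\max}$. So if $u$ is accepted at threshold $\tau$, all clusters were rejected at $2\tau$. Lemma 3 gives $f_{avg}(\pi^*)\le4\tau\bar c$. By Lemma 6, the expected gain is at least

$$\frac{D_h}{64\,h\,\bar c}\,f_{avg}(\pi^*).\tag{7}$$

If no cluster is accepted, Lemma 3 at $i=0$ gives $f_{avg}(\pi^*)\le2\Delta_{\max}\bar c/D_h$. Thus step 3 also achieves (7).

It remains to average over the partitions. Level $0$ contributes at most $nD_0\le D_h$ to $\bar c$. The first visits at the other levels contribute at most $2D_h$. By (6), all later visits contribute $O(B\log n)$ in expectation. Jensen's inequality now gives $\mathbb E[1/\bar c]=\Omega(1/(B\log n))$, and the guarantee follows from (7). ∎

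**Corollary 7.** *Let $f$ be profit submodular. If the path may start anywhere, there is an $O(\log^2n)$ approximation of length at most $B$. For rooted paths with integer distances and budget, there is an $O(\log^2n\,\log(B+2))$ approximation of length at most $B$.*

**Proof.** For the first claim, run Algorithm 2 with $\varepsilon=1$ and discard nothing. The length is at most $2C\le B$.

For the second, split the sequence of $\pi^*$ by the budget that remains on arrival at each item. There is one piece for each range $[s,2s)$, with $s=1,2,4,\dots$ up to $B$, and one for remainder $s=0$. Piece $s$ has length at most $s$ from its first item, and it uses only items within distance $B-s$ of the root. Apply Definition 1 to the tariff that allows exactly such sequences, for free. The expected gain of piece $s$ is at most the optimum of this unrooted problem at the empty state. Choose $s$ uniformly and apply the first claim. The total length is at most $(B-s)+s$. ∎

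### 4.2 Running Time

Let $t(u)$ bound the number of basic steps and oracle calls in one execution of Explore$(u)$, including all nested simulations. Since $M_w=O(n_u/n_w)$, there is an absolute constant $A$ such that $t(u)\le A$ at level $0$, and at higher levels

$$t(u)\le A\sum_{w\text{ child of }u}\frac{n_u}{n_w}\,t(w).$$

Induction gives $t(u)\le A^{\ell+1}n_u^2$ for clusters of level $\ell$. As $h=\lceil\log_2n\rceil$, Algorithm 2 runs in polynomial time, although with a large exponent. This completes the proof of Theorem 5.

### 4.3 General Adaptive Submodular Functions

**Theorem 8.** *For every adaptive submodular $f$, there is a randomized polynomial time policy $\pi$ of length at most $B$ with $f_{avg}(\pi)\ge f_{avg}(\pi^*)/(8\sqrt n)$ for every policy $\pi^*$ of length at most $B$.*

**Proof.** Again discard the items farther than $B$ from the root. Blum et al. [2] give a polynomial time $4$-approximation for finding a rooted path of length at most $B$ that visits the most items of a given set. Apply it $k=\lceil\sqrt n\rceil$ times, each time to the items not yet visited, to obtain paths $P_1,\dots,P_k$.

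Every feasible path contains at most $4\sqrt n$ items outside $\bigcup_iP_i$. Otherwise each $P_i$ would have visited more than $\sqrt n$ new items, which is impossible.

Let $F(S)$ be the expected utility of a fixed set $S$. Its marginal gains are $\mathbb E\,\Delta(e\mid\Phi|_S)$, so $F$ is monotone submodular and hence subadditive. Apply (2) with the policy that selects $\bigcup_iP_i$, and then (1):

$$f_{avg}(\pi^*)\le\sum_{i=1}^kF(P_i)+4\sqrt n\,\Delta_{\max}.$$

With probability $1/2$, follow a uniformly random $P_i$. Otherwise select an item of gain $\Delta_{\max}$. Since $k\le4\sqrt n$, the bound follows. ∎

## 5 Adaptive Minimum Length Coverage

We pass from orienteering to coverage by doubling the budget. The analysis follows the phase argument of Im, Nagarajan and van der Zwaan [17]. It never truncates $f$, which matters because truncation can destroy adaptive submodularity [7].

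**Theorem 9.** *Adaptive minimum length coverage has an $O(\log^2n\,\log(2Q/\eta))$ approximation for profit submodular functions. It has an $O(\sqrt n\,\log(2Q/\eta))$ approximation for adaptive submodular functions. Both run in expected time polynomial in the input size and $\log(Q/\eta)$.*

**Proof.** The *residual instance* at $\psi$ has prior $p(\cdot\mid\psi)$ and utility $f(\psi\cup\cdot)-f(\psi)$. It inherits either form of submodularity. Theorem 5 with $\varepsilon=1$, or Theorem 8, gives a $\beta$-approximation for it with length at most twice the budget. Here $\beta=O(\log^2n)$ or $\beta=8\sqrt n$, respectively.

Let $\Lambda=1+\ln(Q/\eta)$ and $T=\lceil4\beta\Lambda\rceil$. Let $B_0$ be half the smallest positive distance from $r$ to an item, and put $B_i=2^iB_0$. Phase $0$ selects all items located at the root. Phase $i\ge1$ consists of $T$ trips. Each trip runs the orienteering policy on the current residual instance with budget $B_i$ and then returns to $r$, so it has length at most $4B_i$. We stop on reaching $Q$.

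Let $L^*$ be the random length of an optimal policy $\pi^*$, and let $b_i=\Pr[L^*>B_i]$. Let $a_i$ be the probability that we have not reached $Q$ after phase $i$. Then $a_0\le b_0$.

For a trip from $\psi$ to $\psi'$, define its *progress* as $(f(\psi')-f(\psi))/(Q-f(\psi))$. A trip that reaches $Q$ has progress $1$. Any other trip has progress at most $\ln\frac{Q-f(\psi)}{Q-f(\psi')}$, with $Q-f(\psi')\ge\eta$. So the total progress of any run is at most $\Lambda$, and the expected progress in phase $i$ is at most $\Lambda a_{i-1}$.

In the residual instance at $\psi$, one feasible policy runs $\pi^*$ until it would exceed length $B_i$. It gains at least $(Q-f(\psi))\Pr[L^*\le B_i\mid\psi]$. Hence a trip starting at $\psi$ has expected progress at least $\Pr[L^*\le B_i\mid\psi]/\beta$. For each of the $T$ trips of phase $i$, the probability that the trip takes place and $L^*\le B_i$ is at least $a_i-b_i$. Thus $T(a_i-b_i)/\beta\le\Lambda a_{i-1}$, which implies

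$$a_i\le a_{i-1}/4+b_i.$$

Multiply by $B_i$, sum over $i\le I$, and let $I\to\infty$. This gives $\sum_iB_ia_i\le2\sum_iB_ib_i\le4\,\mathbb EL^*$. Our expected length is at most

$$\sum_{i\ge1}4TB_i\,a_{i-1}=8T\sum_{i\ge0}B_ia_i\le32\,T\,\mathbb EL^*.$$

Finally, $b_i=0$ once $B_i$ exceeds $n$ times the diameter. From then on $a_i$ decays geometrically, so the expected number of phases is polynomial. ∎

## 6 Hardness

**Theorem 10.** *There is a constant $\gamma>0$ such that the following holds. For either problem, every algorithm that makes at most $2^{\gamma\sqrt n}$ oracle calls in expectation has ratio $\Omega(\sqrt n)$ on adaptive submodular instances. This is true on star metrics, with a utility that is a matroid rank function in every realization. For orienteering, it remains true if the algorithm may exceed the budget by any constant factor.*

**Proof.** Let $m$ be a large multiple of $4$, and put $\kappa=m/4$ and $t=m^2/2$.

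*The instance.* There are $m$ groups $G_1,\dots,G_m$ of $m$ items each, and $m^2$ further items called *clues*. Thus $n=2m^2$. The metric is a star centered at $r$. Each group sits at the end of its own spoke of length $1$. Each clue sits at the end of its own spoke of length $1/\kappa$.

Identify the clues with distinct points of the field $\mathbb F$ of size $2^m$. The instance is specified by a set $K$ of $\kappa$ clues and a function $H:\mathbb F^K\to[m]$. To draw a realization, choose a uniformly random polynomial $g$ over $\mathbb F$ of degree less than $t$, as in Shamir's scheme [20]. The *special* index is $s=H(g|_K)$. Clue $x$ has outcome $g(x)$, and each item of $G_j$ has outcome $\mathbf 1[j=s]$. The utility of a selected set $S$ is

$$\min\Big\{m,\ |S\cap G_s|+\big|\{j\ne s:S\cap G_j\ne\emptyset\}\big|\Big\}.$$

For fixed $s$, this is the rank function of a truncated partition matroid. Its value is determined by the observed outcomes. So is every marginal gain: the first item of an untouched group has the same gain whether or not the group is special, and the status of a touched group is known. Hence $\Delta(e\mid\psi)$ equals the marginal rank in every realization consistent with $\psi$. It follows that $f$ is adaptive monotone and adaptive submodular. The coverage assumptions hold with $Q=m$ and $\eta=1$.

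A policy that knows $K$ and $H$ visits $K$, computes $s$, and collects $G_s$. It has length $3$ and utility $m$.

*The claim.* Choose $K$ and $H$ uniformly at random, and fix $1\le L\le m$. Suppose an algorithm makes at most $2^{m/20}$ oracle calls in expectation on each instance. We claim that

$$\Pr[\text{it reaches }G_s\text{ within length }L]\le(L+1)/m.\tag{8}$$

Stop the algorithm before its length exceeds $L$. It then touches at most $L$ groups and at most $\kappa L<t$ clues.

*Simulating the oracle.* Call $H$ *balanced* if it takes each value on at least a $1/(2m)$ fraction of every affine line in $\mathbb F^K$. By Chernoff and union bounds, $H$ is unbalanced with probability at most $m|\mathbb F|^{2\kappa}e^{-|\mathbb F|/(8m)}=o(1/m)$.

Values of $f$ and $\Delta$ can be computed without knowing $K$ or $H$. To sample from $p(\cdot\mid\psi)$, repeatedly draw a uniform polynomial $g'$ consistent with the clues in $\psi$ and *evaluate* $H(g'|_K)$. Accept when the result agrees with the group outcomes in $\psi$.

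The restriction $g'|_K$ is uniform on an affine subspace. If this subspace is a point, the first trial is accepted, since $\psi$ has positive probability. Otherwise it is a union of parallel lines, and for balanced $H$ each trial is accepted with probability at least $1/(2m)$.

We may therefore replace the oracle by evaluations, and halt the algorithm after $R=\lceil8m^2\,2^{m/20}\rceil$ of them or at an inconsistent request. By Markov's inequality, this changes the probability in (8) by at most $1/(4m)+o(1/m)$.

*An ideal experiment.* Now let $s$ be uniform and independent of everything else, and answer evaluations of distinct polynomials independently and uniformly. By sampling $H$ lazily, we can couple the real and ideal experiments. They agree until an evaluated polynomial matches $g$ on $K$, or two distinct evaluated polynomials match on $K$.

We bound these events in the ideal experiment. The algorithm sees fewer than $t$ values of $g$, so given its view, $g$ is uniform over at least $|\mathbb F|$ polynomials. It therefore evaluates $g$ itself with probability at most $R/|\mathbb F|$. The set $K$ is independent of $g$ and of the run. Two distinct polynomials agree on fewer than half of the clues, so they agree on $K$ with probability at most $2^{-\kappa}$. The coupling thus fails with probability at most

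$$R\,2^{-m}+(R+1)^2\,2^{-m/4}=o(1/m).$$

In the ideal experiment, all group outcomes are $0$ until $G_s$ is reached. The at most $L$ groups that the algorithm would try on such answers are independent of $s$. They include $G_s$ with probability at most $L/m$. This proves (8).

*Consequences.* For orienteering, set $B=3$. By (8), an algorithm of length at most $L=O(1)$ has expected utility at most $L+m\cdot(L+1)/m=2L+1$, while the optimum is $m$.

For coverage, take $L=m/4$. The quota cannot be reached within length $L$ without visiting $G_s$. By (8), the expected length is at least $m/8$, while the optimum is at most $3$.

In both cases, some fixed pair $(K,H)$ gives ratio $\Omega(m)=\Omega(\sqrt n)$. ∎

For orienteering, the oracle can be replaced by a succinct description.

**Corollary 11.** *Unless $\mathsf{NP}=\mathsf{RP}$, adaptive submodular orienteering has no polynomial time $o(\sqrt n)$ approximation, even with a constant factor budget violation. This holds on instances whose oracle is implementable in polynomial time.*

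**Proof.** Let $L$ be the constant length allowed to the algorithm when $B=3$. It is NP-hard to distinguish set cover instances that have a cover of size $\kappa$ from those that have none of size at most $\kappa L$ [1].

Keep the groups and the utility above, with $m$ at least the number of sets. Make each set a clue on a spoke of length $1/\kappa$. Give each element of the universe an independent uniform share in $\mathbb Z_m$, and let $s$ be the sum of the shares. A clue reveals the shares of its elements. The function is adaptive submodular as before, and the oracle is easy to implement.

If a cover of size $\kappa$ exists, the optimum is $m$. Until the selected clues form a cover, the revealed shares are independent of $s$. So an algorithm that selects a cover with probability $\alpha$ has expected utility at most $2L+\alpha m$. For large $m$, an $o(\sqrt n)$ ratio forces $\alpha\ge1/m$. Any cover it selects has at most $\kappa L$ sets. Simulating it $m$ times therefore solves the gap problem with one-sided error. ∎

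## 7 Conclusion

Adaptive submodularity prevents an observation from making a single item more valuable. It does not prevent an observation from making a whole region more valuable, and with travel costs this leads to an approximation threshold of $\sqrt n$. Profit submodularity rules out the second effect as well. The threshold argument then applies at every scale and gives polylogarithmic ratios. It remains open whether these ratios can be achieved with only polylogarithmically many rounds of observations, as they can without travel [7].

## A Omitted Proofs

### A.1 Proof of Lemma 2

Fix $\psi\preccurlyeq\psi'$. In the first two cases, we take any policy $\rho$ started at $\psi'$ and imitate it from $\psi$. The imitation selects a sequence with the same distribution and gains at least as much. Its profit is therefore at least as large under every tariff.

**Independent outcomes.** Select the items that $\rho$ asks for. If an item $e$ appears in $\psi'$, report $\psi'(e)$ to $\rho$. Otherwise report its true outcome. By independence, the run of $\rho$ has the same law as it has from $\psi'$. Let $Y$ be the set of item–outcome pairs obtained on items outside $\psi'$. By monotonicity and submodularity, the real gain is at least

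$$f(\psi\cup Y)-f(\psi)\ge f(\psi'\cup Y)-f(\psi').$$

**Independent cascades.** Here the edges of a directed graph are live independently. Selecting a node reveals the status of every edge leaving a node that it reaches by live edges. The utility is the number of nodes reached.

Let $U\subseteq U'$ be the sets reached at $\psi$ and $\psi'$. Form a hybrid graph in which edges with tail in $U'$ have their status from $\psi'$, and all other edges have their true status. Given $\psi$, those other edges still have their prior law. So the hybrid graph has the posterior law at $\psi'$.

Run $\rho$ on the hybrid graph, selecting the same nodes in reality. No live hybrid edge leaves $U'$. Hence any node outside $U'$ reached in the hybrid graph is also reached in the true graph. This shows that the real feedback suffices to supply the hybrid feedback. It also shows that the real gain is at least the hybrid gain.

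**Version spaces and equivalence classes.** For a nonnegative weight vector $\mu$ on realizations, let $|\mu|$ be its total weight. For version space reduction, put $W(\mu)=|\mu|$. For the equivalence class objective, the realizations are divided into classes, and $W(\mu)$ is the sum of $\mu(\phi)\mu(\phi')$ over unordered pairs in different classes. In both cases $f(\psi)=W(p)-W(p_\psi)$, where $p_\psi$ keeps the prior weights of the realizations consistent with $\psi$ and sets the rest to zero.

Define $\Pi(y\mid\mu)$ as the best profit when the realization is drawn from $\mu/|\mu|$ and the gain is the drop in $W$. Put $\Pi(y\mid0)=0$. It suffices to prove that $\mu'\le\mu$ implies $\Pi(y\mid\mu')\le\Pi(y\mid\mu)$. We use induction on the number of items that may be selected. The claim is trivial when $\Pi(y\mid\mu')=0$, which includes the base case.

Otherwise, let $e$ be the first item of an optimal policy at $\mu'$. For any weight vector $\nu$, let $\nu_i$ be its restriction to the realizations in which $e$ has outcome $i$. On the remaining items, define the tariff $y^e(\sigma)=y(e\sigma)-y(e)$. Put $z_i=\Pi(y^e\mid\mu'_i)$, which lies in $[0,W(\mu'_i)]$, and define

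$$J(\nu)=W(\nu)-\sum_i\frac{|\nu_i|}{|\nu|}\big(W(\nu_i)-z_i\big).$$

Then $\Pi(y\mid\mu')=J(\mu')-y(e)$. By induction, $\Pi(y\mid\mu)\ge J(\mu)-y(e)$. It remains to show that $J$ is nondecreasing in each coordinate on the region $\nu\ge\mu'$.

In this region, $0\le W(\nu_i)-z_i\le W(\nu_i)$ for every $i$. Let $\partial$ denote the derivative in the weight of one realization $\phi$, say with outcome $1$ at $e$. Put $x=|\nu_1|/|\nu|$ and $a=\partial W(\nu_1)\ge0$. The terms with $i\ne1$ contribute nonnegatively to $\partial J$, so

$$\partial J\ge\partial W(\nu)-xa-(1-x)\frac{W(\nu_1)}{|\nu|}.$$

Both objectives satisfy $\partial W(\nu)\ge a$ and $W(\nu_1)\le a|\nu_1|$. For version spaces this holds with $a=1$. For equivalence classes, $a$ is the weight of $\nu_1$ outside the class of $\phi$, and every pair counted by $W(\nu_1)$ has a member outside that class. Therefore

$$\partial J\ge a\big(1-x-(1-x)x\big)=a(1-x)^2\ge0.\qquad∎$$
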